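\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{Kant-Q by Comparison: A Short Convergence Proof\\ for Symmetric Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kant-Q is a multi-agent learning rule in which agents update their Q-tables only on steps where they all choose the same action. Bharadwaj, Gujar and Narahari showed that in a symmetric Markov game all the tables converge almost surely to one limit, whose greedy policy is a simple Kantian equilibrium. Their proof invokes Tsitsiklis's theorem on asynchronous stochastic approximation and the optimality theory of Markov decision processes. We give a short proof from first principles under the same hypotheses. If $H$ is the Bellman operator and $U$ and $L$ are the entrywise upper and lower limits of a table, a one-line change of variable gives $U \leq HU$ and $L \geq HL$, and these inequalities force $U = L$. The proof needs no stochastic approximation theorem, no auxiliary noise recursion, no induction over shrinking error bounds and no fixed-point theorem. Since it does not need to know the limit in advance, it also shows that the tables converge when exploration fails.
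\end{abstract}

\section{Introduction}

Self-interested learners in a social dilemma often settle on an outcome that is bad for all of them. The Kantian equilibrium of \citet{roemer} avoids this by having each player evaluate a strategy as if everybody were to use it. \citet{kantq} turn this idea into a learning rule, Kant-Q. Their main result (their Theorems~1 and~2) is that in a symmetric Markov game every agent's table converges with probability $1$ to a common table $Q^\ast$, and that acting greedily on $Q^\ast$ is a pure simple Kantian equilibrium (SKE).

Their proof is a reduction. It identifies Kant-Q with Q-learning in a single-agent Markov decision process (MDP) and checks the hypotheses of \citet[Theorem~3]{tsitsiklis}, where the analytic work is done. A better reduction cannot avoid that work. Any finite MDP can be placed on the diagonal of a symmetric game, so the result contains the convergence of ordinary Q-learning with bounded rewards. A simpler proof must therefore simplify the convergence of Q-learning itself.

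The usual proofs construct $Q^\ast$ first and then drive the error $Q_t - Q^\ast$ to zero. We instead compare the upper limit of $Q_t$ with its lower limit. Each entry is treated on its own, and the entries meet only after time has been sent to infinity, so asynchrony needs no bookkeeping. The paper makes the following contributions.
\begin{itemize}
  \item \textbf{A short convergence proof.} We prove that the tables converge, and obtain the existence of $Q^\ast$ from the same argument (Theorem~\ref{thm:convergence}). The only probabilistic input is that a series of martingale differences with summable variances converges. We include the textbook proof of this fact, so no step rests on a citation.
  \item \textbf{The equilibrium guarantee.} A standard telescoping identity then gives the existence and characterisation of the SKE, with no appeal to MDP theory (Theorem~\ref{thm:ske}).
  \item \textbf{Convergence without exploration.} The same proof shows that a Kant-Q table converges whatever the other agents do (Proposition~\ref{prop:noexplore}).
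\end{itemize}

\section{Related Work}

\paragraph{Convergence proofs for Q-learning.}
We know of three main approaches. \emph{Action replay} \citep{watkins} builds a second MDP from the observed samples, whose optimal values are the iterates. The elementary account of \citet{regehr} shows that this MDP approaches the true one using a cited Robbins--Monro theorem, and then iterates an error estimate over a sequence of epochs. \emph{Differential equation} methods \citep{borkar, lee} prove that a limiting flow is stable and invoke a theorem that the iterates track it. \emph{Noise splitting} \citep{tsitsiklis, jaakkola, szepesvari} first shows that an auxiliary stochastic recursion converges and then compares the iterates with it. Tsitsiklis's theorem allows delays and unbounded noise, which accounts for part of its length. Even without these features, its proof needs a convergence lemma for the recursion $W_{t+1} = (1-\alpha_t) W_t + \alpha_t w_t$, restarts of that recursion at random times, a deterministic comparison sequence, and an induction over shrinking boxes around $Q^\ast$. His theorem for monotone maps uses a similar induction.

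The closest proof we know is in the survey of \citet[Lemma~2 and its application]{belomestny}. Like ours, it starts from the convergence of the martingale $\sum_t \alpha_t w_t$. It then estimates a second noise sum, reweighted by the propagators of the recursion, and shows that an error process tends to zero. Our proof has no second sum to estimate and no error process, because it does not refer to $Q^\ast$ until convergence has been established.

\paragraph{Origins of the ingredients.}
Each device we use is classical. Showing that the upper and lower limits of a monotone scheme are a subsolution and a supersolution, and then comparing them, is the method of \citet{barles} for nonlinear partial differential equations. Inequality~\eqref{eq:shift} combines the monotonicity and discounting conditions of \citet{blackwell}. Absorbing the tail of a noise series into the iterate is a form of the perturbed-state device of stochastic approximation \citep{kushner}, and \citet{karandikar} likewise argue deterministically once the noise series converges. The induction that bounds the iterates appears in \citet{gosavi}, and identity~\eqref{eq:gap} is the verification argument of dynamic programming \citep[cf.][]{puterman, kakade}. The diagonal MDP and the statements of Theorems~\ref{thm:convergence} and~\ref{thm:ske} and Corollary~\ref{cor:play} are due to \citet{kantq}. Our contribution is the combination of the tail device with the Barles--Souganidis comparison, which we have not seen used for asynchronous Q-learning.

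\section{Setting and Algorithm}

We work in the model of \citet{kantq}.

\subsection{Symmetric Markov games}

There are $N$ players, a finite state set $S$, a finite common action set $A$ and a discount factor $\gamma \in [0,1)$. At step $t$ the players see a state $s_t$ and choose a joint action $\mathbf{b}_t \in A^N$. Let $\mathcal{F}_t$ be the history up to and including this choice, together with the initial tables and all internal randomness used so far. Player $i$ then receives a reward $r^i_t$ and sees a next state $s'_t$, both $\mathcal{F}_{t+1}$-measurable. Conditionally on $\mathcal{F}_t$, the reward has mean $r^i(s_t, \mathbf{b}_t)$ and the next state has law $P(\cdot \mid s_t, \mathbf{b}_t)$. Rewards and their means are at most $R_{\max}$ in absolute value. Ordinarily $s_{t+1} = s'_t$, but we never use this, so restarts are allowed.

Write $\bar a := (a, \ldots, a)$ for a \emph{diagonal profile}. The game is \emph{symmetric} if $r^{\sigma(i)}(s, b_1, \ldots, b_N) = r^i(s, b_{\sigma(1)}, \ldots, b_{\sigma(N)})$ for all $i$, $s$, $\mathbf{b}$ and all permutations $\sigma$ of the players. We need only the consequence that $r^i(s, \bar a)$ does not depend on $i$, and we denote it by $r(s, \bar a)$.

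\begin{definition}[Pure SKE]
\label{def:ske}
For $\pi : S \to A$, let $V^i_\pi(s)$ be the expected discounted return of player $i$ from $s$ if all players use $\pi$. The policy $\pi$ is a \emph{pure simple Kantian equilibrium} if $V^i_\pi(s) \geq V^i_{\pi'}(s)$ for all $i$, all $s$ and all $\pi' : S \to A$.
\end{definition}

\subsection{Kant-Q algorithm}

A \emph{table} assigns a real number to each \emph{entry} $x = (s, \bar a)$. Inequalities and limits of tables are taken entrywise, $Q + c$ adds the constant $c$ to every entry, and $\|Q\| := \max_x |Q(x)|$. Agent $i$ starts from a table $Q^i_0$ with values in a fixed bounded interval, and sets
\begin{equation}
\label{eq:update}
  Q^i_{t+1}(x) = \bigl(1 - \alpha_t(x)\bigr) Q^i_t(x) + \alpha_t(x)\, y^i_t,
  \qquad
  y^i_t := r^i_t + \gamma \max_{a' \in A} Q^i_t(s'_t, \bar a').
\end{equation}
The step size $\alpha_t(s, \bar a) \in [0,1]$ is $\mathcal{F}_t$-measurable, and it is zero unless $s_t = s$ and $\mathbf{b}_t = \bar a$. Kant-Q uses the step size $n^{-\omega}$, with $\omega \in (\frac12, 1)$, for the $n$-th update of an entry. Our proofs depend neither on this choice nor on how actions are selected.

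\section{Convergence of Kant-Q}

We state two elementary lemmas, prove that the tables converge, and then identify the greedy policy of the limit as an SKE.

\paragraph{The diagonal MDP.}
Let $M_K$ be the MDP in which action $a$ at state $s$ has mean reward $r(s, \bar a)$ and transition law $P(\cdot \mid s, \bar a)$, with discount factor $\gamma$. Its Bellman operator is
\[
  (HQ)(s, \bar a) := r(s, \bar a) + \gamma \sum_{s' \in S} P(s' \mid s, \bar a) \max_{a' \in A} Q(s', \bar a').
\]
Maxima and averages preserve order and commute with adding a constant. So for every real $c$,
\begin{equation}
\label{eq:shift}
  Q \leq Q' + c \quad \Longrightarrow \quad HQ \leq HQ' + \gamma c.
\end{equation}

\begin{lemma}[Comparison]
\label{lem:comparison}
If tables $U$ and $L$ satisfy $U \leq HU$ and $HL \leq L$, then $U \leq L$. In particular, $H$ has at most one fixed point.
\end{lemma}

\begin{lemma}[Martingale series]
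\label{lem:series}
Let $e_t$ be $\mathcal{F}_{t+1}$-measurable with $\mathbb{E}[e_t \mid \mathcal{F}_t] = 0$, and suppose $\sum_t \mathbb{E}[e_t^2] < \infty$. Then $\sum_t e_t$ converges with probability $1$.
\end{lemma}

\noindent Both lemmas are standard, and Appendix~\ref{app:proofs} proves each in a few lines.

\begin{theorem}[Convergence of Kant-Q]
\label{thm:convergence}
In a symmetric Markov game, $H$ has a unique fixed point $Q^\ast$. Suppose there is a constant $C$ such that, with probability $1$, every entry $x$ satisfies
\begin{equation}
\label{eq:steps}
  \sum_t \alpha_t(x) = \infty, \qquad \sum_t \alpha_t(x)^2 \leq C.
\end{equation}
Then, with probability $1$, $Q^i_t \to Q^\ast$ for every agent $i$.
\end{theorem}

\begin{proof}
There are finitely many agents, so we fix one and drop its index.

\medskip
\noindent\textbf{Step 1. The noise series converges.}
Choose a constant $B \geq R_{\max}/(1-\gamma)$ that bounds the initial table. If $\|Q_t\| \leq B$, then $|y_t|$ and $\|HQ_t\|$ are at most $R_{\max} + \gamma B \leq B$, and so $\|Q_{t+1}\| \leq B$ by~\eqref{eq:update}. These bounds therefore hold for all $t$. Rewrite~\eqref{eq:update} as
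\begin{equation}
\label{eq:noise}
  Q_{t+1}(x) = \bigl(1 - \alpha_t(x)\bigr) Q_t(x) + \alpha_t(x) (HQ_t)(x) + e_t(x),
\end{equation}
where $e_t(x) := \alpha_t(x) \bigl( y_t - (HQ_t)(x) \bigr)$. When $\alpha_t(x) > 0$ we have $(s_t, \mathbf{b}_t) = x$, and so $\mathbb{E}[y_t \mid \mathcal{F}_t] = (HQ_t)(x)$. Hence $\mathbb{E}[e_t(x) \mid \mathcal{F}_t] = 0$. Also $\sum_t \mathbb{E}[e_t(x)^2] \leq 4B^2 C$, so by Lemma~\ref{lem:series} each series $\sum_t e_t(x)$ converges with probability $1$. Fix an outcome on which all these series converge and~\eqref{eq:steps} holds. The rest of the proof is deterministic.

\medskip
\noindent\textbf{Step 2. The tables $U := \limsup_t Q_t$ and $L := \liminf_t Q_t$ satisfy $U \leq HU$ and $HL \leq L$.}
Both are finite by Step~1. Fix an entry $x$, write $\alpha_t := \alpha_t(x)$, and add to the entry all the noise that is still to come:
\[
  z_t := Q_t(x) + \rho_t, \qquad \rho_t := \sum_{k \geq t} e_k(x) \to 0.
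\]
Since $\rho_{t+1} = \rho_t - e_t(x)$, equation~\eqref{eq:noise} becomes
\[
  z_{t+1} = (1 - \alpha_t)\, z_t + \alpha_t \bigl[ (HQ_t)(x) + \rho_t \bigr].
\]
Let $\eta > 0$. There are finitely many entries, so from some time $T$ on we have $L - \eta \leq Q_t \leq U + \eta$ and $|\rho_t| \leq \eta$. By~\eqref{eq:shift}, the bracket is then at most $c := (HU)(x) + 2\eta$. Thus $z_{t+1} - c \leq (1 - \alpha_t)(z_t - c)$ for $t \geq T$, and
\[
  z_t - c \;\leq\; (z_T - c) \prod_{k=T}^{t-1} (1 - \alpha_k) \;\longrightarrow\; 0,
\]
because $0 \leq 1 - \alpha_k \leq \exp(-\alpha_k)$ and $\sum_k \alpha_k = \infty$. Hence $U(x) = \limsup_t z_t \leq (HU)(x) + 2\eta$. The bracket is likewise at least $c' := (HL)(x) - 2\eta$, and the same estimate for $c' - z_t$ gives $L(x) \geq (HL)(x) - 2\eta$. Now let $\eta \to 0$.

\medskip
\noindent\textbf{Step 3. The two limits coincide.}
Lemma~\ref{lem:comparison} gives $U \leq L$, so $Q_t$ converges to $U = L$. Since $U \leq HU = HL \leq L = U$, the limit is a fixed point of $H$, and by Lemma~\ref{lem:comparison} it is the only one. It is therefore the same for every agent and every such outcome.

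A fixed point exists even if no run satisfies~\eqref{eq:steps}. The sequence $Q_0 = 0$, $Q_{t+1} = HQ_t$ is bounded by $B$ and satisfies~\eqref{eq:noise} with $\alpha_t = 1$ and $e_t = 0$, so Steps~2 and~3 apply to it.
\end{proof}

\paragraph{The fixed point gives the equilibrium.}
Let $V^\ast(s) := \max_a Q^\ast(s, \bar a)$, and let $\pi^\ast(s)$ be a maximising action, with ties broken in any way. Let $V_\pi$ be the expected discounted return of a policy $\pi$ in $M_K$. A policy is \emph{optimal} in $M_K$ if it maximises $V_\pi(s)$ at every $s$ among all policies, including randomised and history-dependent ones.

\begin{theorem}[The limit yields a simple Kantian equilibrium]
\label{thm:ske}
In a symmetric Markov game, the pure SKEs are exactly the policies $\pi : S \to A$ that are optimal in $M_K$. The greedy policy $\pi^\ast$ is one of them, so a pure SKE exists.
\end{theorem}

\begin{proof}
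Let $g(s,a) := V^\ast(s) - Q^\ast(s, \bar a) \geq 0$. Run any policy $\pi$ in $M_K$ from $s_0 = s$, and call its actions $a_t$. The equation $Q^\ast = HQ^\ast$ gives
\[
  \mathbb{E}\bigl[r(s_t, \bar a_t)\bigr] = \mathbb{E}\bigl[ V^\ast(s_t) - \gamma V^\ast(s_{t+1}) - g(s_t, a_t) \bigr].
\]
Multiply by $\gamma^t$ and sum over $t$. As $V^\ast$ is bounded, its terms telescope, leaving
\begin{equation}
\label{eq:gap}
  V_\pi(s) = V^\ast(s) - \mathbb{E} \sum_{t \geq 0} \gamma^t g(s_t, a_t).
\end{equation}
Hence $V_\pi \leq V^\ast$ for every policy, with equality for $\pi^\ast$. So $\pi$ is optimal if and only if $V_\pi = V^\ast$.

If all players use $\pi : S \to A$ in the game, every joint action is diagonal, so $V^i_\pi = V_\pi$ for every $i$. Since $\pi^\ast$ is among the competitors in Definition~\ref{def:ske}, $\pi$ is a pure SKE if and only if $V_\pi = V^\ast$. This is the same condition.
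\end{proof}

\begin{corollary}[Convergence of play]
\label{cor:play}
Assume~\eqref{eq:steps}, and suppose that $\pi^\ast(s)$ is the only maximiser of $a \mapsto Q^\ast(s, \bar a)$ at each $s$. Then, with probability $1$, every agent's greedy policy equals $\pi^\ast$ from some time on.
\end{corollary}

\noindent See Appendix~\ref{app:proofs} for the proof.

\subsection{Convergence without exploration}

If some entries stop being updated, the limit can depend on the initial table and on the samples, so there is no fixed target from which to measure an error. Steps~1 and~2 did not use one.

\begin{proposition}[Convergence against arbitrary co-players]
\label{prop:noexplore}
Let agent $i$ use~\eqref{eq:update} while the other agents act arbitrarily, and assume only the second condition in~\eqref{eq:steps}. With probability $1$, $Q^i_t$ converges to a possibly random table $Q_\infty$, and $Q_\infty(x) = (HQ_\infty)(x)$ at every entry with $\sum_t \alpha_t(x) = \infty$.
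\end{proposition}

\begin{proof}
The bounds and the convergence of the noise series in Step~1 use only the second condition. Fix an outcome on which these series converge, define $U$ and $L$ as before, and let $d := \max_x (U(x) - L(x)) \geq 0$. If $\sum_t \alpha_t(x) = \infty$, then Step~2 applies to the entry $x$, and with~\eqref{eq:shift} it gives
\[
  U(x) \leq (HU)(x) \leq (HL)(x) + \gamma d \leq L(x) + \gamma d.
\]
Otherwise the increments $|Q^i_{t+1}(x) - Q^i_t(x)| \leq 2B\alpha_t(x)$ are summable, so $U(x) = L(x)$. Hence $d \leq \gamma d$, so $d = 0$ and the displayed inequalities are equalities.
\end{proof}

\noindent The step sizes $n^{-\omega}$ always satisfy the hypothesis, with $C = \sum_{n \geq 1} n^{-2\omega}$. A Kant-Q table therefore converges even against an agent who always defects, although its limit need not be $Q^\ast$.

\section{Discussion and Limitations}

\paragraph{Why the proof is short.}
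The tail $\rho_t$ replaces the auxiliary noise recursion. It tends to zero by the definition of a convergent series, so it needs no convergence lemma of its own. It depends on the future, which is harmless because no expectation is taken after Step~1. The tables $U$ and $L$ replace the shrinking boxes. They are already the tightest asymptotic bounds on $Q_t$, so one application of $H$ suffices and nothing has to be iterated.

\paragraph{Scope.}
We use finitely many entries and bounded rewards, as \citet{kantq} do. We do not reprove the more general theorem of \citet{tsitsiklis}, with delays and unbounded noise. The argument is asymptotic, so it does not give the separate finite-time bound for shared exploration in \citet[Proposition~3]{kantq}.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Comparison}

\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
Let $d := \max_x (U(x) - L(x))$. Then $U \leq L + d$, so~\eqref{eq:shift} gives $U \leq HU \leq HL + \gamma d \leq L + \gamma d$. Hence $d \leq \gamma d$, that is, $d \leq 0$. Two fixed points can be compared in both orders, so they are equal.
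\end{proof}

\subsection{Martingale series}

Lemma~\ref{lem:series} is the convergence theorem for $L^2$-bounded martingales \citep[Section~12.1]{williams}. For completeness we recall Kolmogorov's argument.

\begin{proof}[Proof of Lemma~\ref{lem:series}]
Fix $\eta > 0$ and $n$. For $t \geq n$ let $M_t := \sum_{k=n}^{t-1} e_k$, and let $\tau = \tau(n, \eta)$ be the first $t$ with $|M_t| > \eta$. Since $\{\tau > k\} \in \mathcal{F}_k$, the terms of $M_{\min(\tau, t)} = \sum_{k=n}^{t-1} e_k \mathbf{1}\{\tau > k\}$ are orthogonal. Therefore
\[
  \eta^2 \, \mathbb{P}(\tau \leq t) \;\leq\; \mathbb{E}\bigl[ M_{\min(\tau, t)}^2 \bigr] \;\leq\; \sum_{k \geq n} \mathbb{E}[e_k^2].
\]
Letting $t \to \infty$ and then $n \to \infty$ shows that the event $\{\tau(n, \eta) < \infty \text{ for all } n\}$ has probability $0$. Outside the union of these events over $\eta = 1, \frac12, \frac13, \ldots$, the partial sums of $\sum_t e_t$ form a Cauchy sequence.
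\end{proof}

\subsection{Convergence of play}

\begin{proof}[Proof of Corollary~\ref{cor:play}]
The inequalities $Q^\ast(s, \overline{\pi^\ast(s)}) > Q^\ast(s, \bar a)$, for $s \in S$ and $a \neq \pi^\ast(s)$, are strict and finite in number. By Theorem~\ref{thm:convergence}, with probability $1$ they all hold with $Q^i_t$ in place of $Q^\ast$, for every $i$ and all large $t$.
\end{proof}

\end{document}
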